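# Minimax Lower Bounds for Treatment Effects under Approximately Known Conditional Autoregressive Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang, Li and Li showed that a joint Gaussian conditional autoregressive model for an exposure and an unmeasured confounder identifies the treatment effect under weak conditions on a known proximity matrix. We ask how much of this knowledge can be given up if the effect must also be estimated. Take a nondegenerate, positively dependent model on a known connected graph with $n$ locations and degrees at most a fixed $\Delta$. Let its edge weights, exposure–confounder couplings and variances, including the noise variances, vary across locations within a small fixed tolerance. The effect remains identifiable. Yet from one realization every estimator has worst-case error at least of order $(\log n)^{-(\Delta+2)}$, whereas $\Delta+2$ independent realizations give the rate $n^{-1/2}$.

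We also study one realization of a stationary model on a periodic lattice of side greater than $4k$, with unknown weights of range $k$, bounded parameters and a nearest-neighbor weight bounded away from zero. Up to constants free of $n$ and $k$, the minimax error is $n^{-1/(2k)}$ for nonnegative weights and $\min\{1,kn^{-1/(4k-2)}\}$ for signed weights.

## 1 Introduction

Spatial dependence can make it possible to learn a treatment effect despite an unmeasured confounder. Schnell and Papadogeorgou (2020) proved this for a joint conditional autoregressive (CAR) model on a ring, and Guan et al. (2023) did so for models specified in the spectral domain. Tang, Li and Li (2026) extended these results to general finite sets of locations. For the model of Schnell and Papadogeorgou with binary weights, their Corollary 1 requires only a spatially dependent confounder and one pair of indirect neighbors.

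These results determine the effect from the distribution of the data, within a model that has a few parameters and known weights. In applications the weights are a convention, and the data are often a single map. The mildness of the identification condition suggests that the parametric assumptions could be relaxed. This paper establishes limits to such relaxations.

Related impossibility results have other causes. Datta and Stein (2025) and Huang (2026) show that estimation under infill sampling fails when the exposure is too smooth. Huang also gives infill minimax rates and proves nonidentifiability on a fixed lattice when the residual spectrum is unknown. Barbour and Reinert (2020) and Hayes and Levin (2024) show that parameters of network autoregressions become hard to estimate as degrees grow. Zahin et al. (2022) study which features of a Gaussian graphical model survive noise with unknown, unequal variances. In our main result the degrees are bounded, the graph is known, the covariance matrices are well conditioned, and all parameters are identifiable. The obstruction is one of incidental parameters (Neyman and Scott, 1948). To our knowledge, the bounds below are new.

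We first allow small location-specific departures from a CAR model, and show that they rule out every polynomial rate from a single realization. A bounded number of replicates removes the obstruction. We then impose stationarity and find the exact rates when the weights are unknown. All proofs are in the supplementary material.

## 2 Spatial Model with Cross-Markov Confounding

Let $Y,Z,U\in\mathbb R^n$ be the outcome, exposure and unmeasured confounder. We assume

$$
Y=Z\beta+U+\epsilon,\qquad \epsilon\sim\mathcal N(0,\Psi),\qquad 
\begin{pmatrix}U\\ Z\end{pmatrix}\sim\mathcal N(0,\Theta^{-1}),\qquad 
\Theta=\begin{pmatrix}Q&-R\\-R&P\end{pmatrix},\tag{1}
$$

where $\epsilon$ is independent of $(U,Z)$ and $\Theta$ is positive definite. The matrices $\Psi$ and $R=\operatorname{diag}(r_1,\dots,r_n)$ are diagonal with positive diagonal entries. Diagonality of $R$ is the cross-Markov property of Schnell and Papadogeorgou (2020). Negative $R$ is covered by replacing $Z$ with $-Z$. The *graph of $Q$* joins $i\ne j$ when $Q_{ij}\neq0$, and $-Q_{ij}$ is the *weight* of that edge.

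The CAR model in §3.1 of Tang et al. (2026) is the special case

$$
Q=\tau_U(D-\varphi_UW),\quad P=\tau_Z(D-\varphi_ZW),\quad R=\rho\sqrt{\tau_U\tau_Z}\,D,\quad \Psi=\sigma^2I_n,\tag{2}
$$

where $W$ is a known proximity matrix and $D$ is the diagonal matrix of its row sums.

Write $\theta=(\beta,\Theta,\Psi)$. For a parameter set $\mathcal P$, the minimax error from $T$ independent realizations of $(Y,Z)$ is

$$
\mathcal R_T(\mathcal P)=\inf_{\hat\beta}\ \sup_{\theta\in\mathcal P}\ \mathbb E_\theta|\hat\beta-\beta| .
$$

For matrices, $\|\cdot\|$ is the operator norm.

## 3 Conditional Autoregressive Model with Local Heterogeneity

### 3.1 A Single Realization

Fix a nominal parameter $\theta_0=(\beta_0,\Theta_0,\Psi_0)$, known to the analyst.

**Condition 1.** The graph $G$ of $Q_0$ is connected, has degrees at most $\Delta$, and has $n\ge\Delta+2$ vertices. The eigenvalues of $\Theta_0$, the diagonal entries of $R_0$ and $\Psi_0$, and the edge weights of $Q_0$ all lie in $[1/L,L]$.

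For example, take (2) with $W$ the adjacency matrix of such a graph, $\varphi_U>0$, $\rho>0$ and $\rho^2<(1-\varphi_U)(1-|\varphi_Z|)$. Then Condition 1 holds with $L$ free of $n$.

For a tolerance $0<\eta\le 1/(2L)$, let $\mathcal P_\eta$ contain the parameters of (1) such that

$$
|\beta-\beta_0|\le\eta,\qquad \|\Theta-\Theta_0\|\le\eta,\qquad\|\Psi-\Psi_0\|\le\eta,\qquad Q\text{ has graph }G .
$$

Identification extends to this set by an elementary argument.

**Proposition 1.** *Under Condition 1, distinct members of $\mathcal P_\eta$ give distinct distributions of $(Y,Z)$.*

Our main result shows that estimation at a polynomial rate is nevertheless impossible.

**Theorem 1.** *Suppose that Condition 1 holds and $0<\eta\le1/(2L)$. There is a constant $c>0$, depending only on $(L,\Delta,\eta)$, and there are two priors on $\mathcal P_\eta$ with the following properties.*

*(i) The effect equals $\beta_0$ under the first prior and $\beta_0+c(\log n)^{-(\Delta+2)}$ under the second.*

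*(ii) The two marginal distributions of one realization of $(Y,Z)$ are within $1/n$ in total variation.*

*Consequently,*

$$
\mathcal R_1(\mathcal P_\eta)\ \ge\ \frac{c}{4\,(\log n)^{\Delta+2}} .
$$

The theorem holds on every connected graph of bounded degree, including rings and lattices, and for arbitrarily small fixed $\eta$. Guaranteeing error $\delta$ requires at least $\exp\{c'\delta^{-1/(\Delta+2)}\}$ locations for some $c'>0$. Likewise, a confidence interval with coverage $1-\alpha$ throughout $\mathcal P_\eta$ has, at some parameter, length at least $c(\log n)^{-(\Delta+2)}$ with probability at least $1-2\alpha-1/n$.

The cause is a differential identity. For one realization, the derivative of the likelihood in $\beta$ is a linear combination of its derivatives of order at most $\Delta+2$ in the local nuisance parameters. A change in $\beta$ can therefore be offset by a change in their prior. We offset it to an order proportional to $\log n$, at all locations at once, while keeping the prior nonnegative.

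Differential identities are a known source of slow rates in finite mixtures (Chen, 1995; Ho and Nguyen, 2016). Logarithmic rates are known for deconvolution with an unknown noise variance (Matias, 2002). Truncating a formal series at a growing order is a device from perturbation theory (Nekhoroshev, 1977).

The priors leave the off-diagonal entries of $P$ unchanged, so knowing the weights of the exposure does not help. They do vary the noise variances, and the theorem makes no claim when these are known to be equal. We also do not know whether the exponent $\Delta+2$ is sharp, or whether $\mathcal R_1(\mathcal P_\eta)$ tends to zero at all.

### 3.2 Replicated Observations

The set $\mathcal P_\eta$ has at least of order $n$ nuisance parameters, but their number does not by itself explain Theorem 1.

**Theorem 2.** *Suppose that Condition 1 holds. There is $\eta_0>0$, depending only on $(L,\Delta)$, such that for $0<\eta\le\eta_0$ and every $T\ge\Delta+2$,*

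$$
c(nT)^{-1/2}\le\mathcal R_T(\mathcal P_\eta)\le C(nT)^{-1/2},
$$

*where $c,C>0$ depend only on $(L,\Delta,\eta)$.*

On a ring, for example, one realization permits no polynomial rate and four permit the parametric rate. The estimator uses a vanishing minor of the covariance matrix at each location, a type of constraint familiar from Gaussian graphical models (Sullivant et al., 2010). A minor can be estimated without bias by taking each of its rows from a different replicate. The cases $2\le T\le\Delta+1$ remain open.

## 4 Stationary Models with Unknown Weights

Without replicates, one may assume stationarity and estimate the weights. Let the locations be $(\mathbb Z/m\mathbb Z)^d$, so that $n=m^d$, and let $1\le k<m/4$. A *symbol of range $k$* is a function

$$
q(\omega)=\sum_{h\in\mathbb Z^d:\ |h|_1\le k}q_he^{\mathrm ih\cdot\omega},\qquad q_h=q_{-h}\in\mathbb R .
$$

It defines the matrix with entry $q_h$ between locations that differ by $h$. Put $\mathbf e=(1,0,\dots,0)$ and fix $L\ge8d$.

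Let $\mathcal S_k$ contain the parameters of (1) for which $R=rI_n$, $\Psi=\sigma^2I_n$, and $Q,P$ have symbols $q,p$ of range $k$, subject to the following bounds:

- $|\beta|\le L$, $\ r,\sigma^2\in[1/L,L]$ and $|q_{\mathbf e}|\ge1/L$;
- the eigenvalues of $\begin{pmatrix}q(\omega)&-r\\-r&p(\omega)\end{pmatrix}$ lie in $[1/L,L]$ for all $\omega\in\mathbb R^d$.

The bound on $q_{\mathbf e}$ is a quantitative form of the condition $\varphi_U\ne0$ of Tang et al. (2026). Let $\mathcal S_k^+\subset\mathcal S_k$ be the subset with nonnegative weights, meaning $q_h\le0$ for all $h\neq0$.

**Theorem 3.** *Let $L\ge 8d$. There are $c,C>0$, depending only on $(d,L)$, such that for all $m$ and all $1\le k<m/4$:*

*(i)* $\ c\,n^{-1/(2k)}\le\mathcal R_1(\mathcal S_k^+)\le C\,n^{-1/(2k)}$;

*(ii)* $\ c\min\{1,kn^{-1/(4k-2)}\}\le\mathcal R_1(\mathcal S_k)\le C\min\{1,kn^{-1/(4k-2)}\}$.

Thus the parametric rate is available only when $k=1$. Admitting second-order neighbors lowers it to $n^{-1/4}$ for nonnegative weights and to $n^{-1/6}$ for signed weights.

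Since the constants are free of $k$, the theorem also says how fast the range may grow. Uniformly consistent estimation over $\mathcal S_k^+$ is possible exactly when $k=o(\log n)$. Over $\mathcal S_k$ with $k\sim a\log n/\log\log n$, it is possible for $0<a<1/4$ and impossible for $a>1/4$.

The sets above let the exposure and the confounder have different weights. The lower bound in (i) does not need this freedom. Both parameters used to prove it have exactly the form (2), with $\varphi_Z=0$ and two different matrices $W$, and each satisfies the hypotheses of Theorem 1 of Tang et al. (2026).

Rates of the form $n^{-1/(2k)}$ are typical of singular information (Rotnitzky et al., 2000). The exponent $1/(4k-2)$ also occurs in finite mixtures (Heinrich and Kahn, 2018). Here the lower bound in (ii), including the factor $k$, comes from the filter polynomials of Butterworth (1930).

With signed weights and no stationarity, second-order neighbors already destroy identification.

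**Proposition 2.** *Let $\theta_0$ be a parameter of (1) for which the graph $G$ of $Q_0$ is bipartite. For all small $\delta>0$, there are parameters $\theta,\tilde\theta$ within $O(\delta)$ of $\theta_0$ that give the same distribution of $(Y,Z)$ and satisfy $\beta-\tilde\beta=\delta$. Both $Q$ and $\tilde Q$ vanish at all pairs more than two steps apart in $G$.*

# Supplementary Material

Section A1 collects preliminary facts and proves the two propositions. Sections A2, A3 and A4 prove Theorems 1, 2 and 3. The positive constants $c$ and $C$ may change from line to line, and depend only on the quantities named in the theorem being proved.

## A1 Preliminary results

### A1.1 Observationally equivalent parameters

**Lemma A1.** *Two parameters $\theta,\tilde\theta$ of (1) give the same distribution of $(Y,Z)$ if, for some $\delta\in\mathbb R$,*

$$
\tilde\beta=\beta-\delta,\quad \tilde R=R,\quad \tilde Q^{-1}=Q^{-1}+\delta R^{-1},\quad \tilde P=P+\delta R,\quad\tilde\Psi=\Psi-\delta R^{-1}.\tag{A1}
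$$

*The converse holds if the graph of $Q$ has no isolated vertex.*

*Proof.* The distribution determines, and is determined by, the three matrices

$$
\operatorname{var}(Z)^{-1}=P-RQ^{-1}R,\quad 
\operatorname{cov}(Y,Z)\operatorname{var}(Z)^{-1}=\beta I+Q^{-1}R,\quad 
\operatorname{var}(Y\mid Z)=Q^{-1}+\Psi .
$$

The substitution (A1) preserves all three.

Conversely, equality of the third matrices shows that $Q^{-1}$ and $\tilde Q^{-1}$ agree off the diagonal. If no vertex is isolated, every column of $Q^{-1}$ has a nonzero off-diagonal entry, so the second matrices give $\tilde R=R$. The rest of (A1) follows with $\delta=\beta-\tilde\beta$. ∎

### A1.2 Proof of Proposition 1

Suppose that $\theta,\tilde\theta\in\mathcal P_\eta$ give the same distribution. Then (A1) holds, so $Q-\tilde Q=\delta QR^{-1}\tilde Q$. Since $G$ is connected and $n\ge\Delta+2$, every vertex $i$ has a vertex $l$ at distance exactly two. The $(i,l)$ entry reads

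$$
0=\delta\sum_{j:\ i\sim j\sim l}Q_{ij}\tilde Q_{jl}/r_j .
$$

The sum is nonempty and its terms are positive. Hence $\delta=0$ and $\theta=\tilde\theta$. ∎

### A1.3 Proof of Proposition 2

Put $R=R_0$ and write $R^{-1/2}Q_0R^{-1/2}=H+B+B^{\mathsf T}$. Here $H$ is diagonal, and $B$ holds the entries with row in the first vertex class and column in the second. Since $B^2=0$, the matrix

$$
X=(I+\delta B)(I+\delta H)(I+\delta B^{\mathsf T})\quad\text{has inverse}\quad (I-\delta B^{\mathsf T})(I+\delta H)^{-1}(I-\delta B).
$$

Both $X$ and $X^{-1}$ are symmetric and vanish beyond distance two. Define

$$
Q=\delta^{-1}R^{1/2}(X-I)R^{1/2},\qquad \tilde Q=\delta^{-1}R^{1/2}(I-X^{-1})R^{1/2}.
$$

Both equal $Q_0+O(\delta)$. The identity $(I-X^{-1})^{-1}=I+(X-I)^{-1}$ gives $\tilde Q^{-1}=Q^{-1}+\delta R^{-1}$. Take the other components of $\theta$ from $\theta_0$, and define $\tilde\theta$ by (A1). For small $\delta$ both are valid parameters, and Lemma A1 applies. ∎

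### A1.4 The method of two priors

Suppose that $\beta$ equals $b_0$ and $b_1$ under two priors on $\mathcal P$, and that the marginal laws of the data are at total variation distance $v$. Integrating $|\hat\beta-b_0|+|\hat\beta-b_1|\ge|b_1-b_0|$ against the smaller of the two densities gives Le Cam's bound

$$
\mathcal R_T(\mathcal P)\ge\tfrac12|b_1-b_0|(1-v).\tag{A2}
$$

By Pinsker's inequality, $v\le1/2$ whenever the Kullback–Leibler divergence is at most $1/2$; see Tsybakov (2009, Chapter 2).

## A2 Technical details for §3.1

Put $\nu=\Delta+2$. We parametrize a subfamily of $\mathcal P_\eta$, derive a differential identity for its densities, and build the priors from an approximate solution of the adjoint equation.

### A2.1 A family of local perturbations

Let $x=(u,z,e)\in\mathbb R^{3n}$, and define the symmetric matrix $K_0$ by

$$
x^{\mathsf T}K_0x=\begin{pmatrix}u\\z\end{pmatrix}^{\mathsf T}\Theta_0\begin{pmatrix}u\\z\end{pmatrix}+(e-u)^{\mathsf T}\Psi_0^{-1}(e-u).
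$$

Its eigenvalues lie in $[1/(3L),3L]$. We index its rows and columns by the variables themselves. Set

$$
A_i=\{z_i,e_i\}\cup\{u_j:j\sim i\},\qquad\text{so that } |A_i|\le\nu .
$$

Let $\mathcal I_i$ consist of the positions $(u_i,u_i)$, $(u_i,a)$ and $(a,a)$ for $a\in A_i$, where a position is identified with its transpose. Then $|\mathcal I_i|\le2\nu+1$, and each position belongs to at most $\nu$ of these sets.

Let $\mathcal I=\bigcup_i\mathcal I_i$ and $\mathcal B=[-1,1]^{\mathcal I}$. For $\xi\in\mathcal B$, obtain the symmetric matrix $K=K(\xi)$ by adding $\eta'\xi_\alpha$ to $K_0$ at each position $\alpha\in\mathcal I$. Then $\|K-K_0\|\le(\nu+1)\eta'$. The blocks $K_{uz},K_{ue},K_{ee}$ are diagonal, and $K_{ze}=0$.

For small $\eta'$, let $x\sim\mathcal N(0,K^{-1})$. With the diagonal matrix $J=-K_{ee}^{-1}K_{eu}$, put

$$
Z=z,\qquad U=Ju,\qquad \epsilon=e-Ju,\qquad Y=\beta z+e .
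$$

Gaussian conditioning shows that these variables follow (1) with

$$
\Psi=K_{ee}^{-1},\quad Q=J^{-1}(K_{uu}-K_{ue}K_{ee}^{-1}K_{eu})J^{-1},\quad R=-J^{-1}K_{uz},\quad P=K_{zz}.
$$

At $\xi=0$ this gives $(\Theta_0,\Psi_0)$. Near $K_0$ the map is Lipschitz in operator norm, with a constant depending only on $L$, and it creates no new edges.

We can therefore fix $\eta'=\eta'(L,\Delta,\eta)>0$ such that every $(\beta,\xi)$ with $|\beta-\beta_0|\le\eta$ and $\xi\in\mathcal B$ gives a member of $\mathcal P_\eta$, and such that $\|K(\xi)^{-1}\|\le 6L$.

For a polynomial $g(x)$, define the following function of $(y,z,\beta,\xi)$:

$$
\langle g\rangle=\int_{\mathbb R^n}g(x)\exp(-x^{\mathsf T}Kx/2)\,du,\qquad x=(u,z,y-\beta z).
$$

Put $f_{\beta,\xi}=\langle1\rangle$. The density of $(Y,Z)$ is $f_{\beta,\xi}/\mathcal Z(\xi)$, where $\mathcal Z(\xi)=(2\pi)^{3n/2}\det K(\xi)^{-1/2}$. Writing $\partial_\alpha=\partial/\partial\xi_\alpha$, we have

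$$
|\partial_\alpha\log\mathcal Z|=\tfrac12|\operatorname{tr}(K^{-1}\partial_\alpha K)|\le C\quad\text{on }\mathcal B.\tag{A3}
$$

### A2.2 A differential identity

Call a differential operator in $\xi$ *local at $i$* if it has order at most $\nu$, involves only the variables indexed by $\mathcal I_i$, and has polynomial coefficients of degree at most $\nu$ whose own coefficients are bounded by $C$. Such an operator does not depend on $(y,z,\beta)$.

**Lemma A2.** *There are operators $\mathcal D_i$, local at $i$, such that*

$$
\partial_\beta f_{\beta,\xi}=\sum_{i=1}^n\mathcal D_if_{\beta,\xi}.
$$

*Proof.* Since $e_i=y_i-\beta z_i$,

$$
\partial_\beta f=\sum_i\big\{K_{e_ie_i}\langle z_ie_i\rangle+K_{e_iu_i}\langle u_iz_i\rangle\big\}.\tag{A4}
$$

For $a\in A_i$ and a polynomial $g$ not depending on $\xi$, differentiation under the integral gives

$$
\langle u_ia\,g\rangle=-\frac1{\eta'}\,\partial_{(u_i,a)}\langle g\rangle,\qquad 
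\langle a^2g\rangle=-\frac2{\eta'}\,\partial_{(a,a)}\langle g\rangle.\tag{A5}
$$

This handles $\langle u_iz_i\rangle$, so it remains to treat $\langle z_ie_i\rangle$.

For $I\subset A_i$ with $|I|\ge2$, define

$$
m_I=\Big\langle u_i^{|I|-2}\prod_{a\in I}a\Big\rangle .
$$

The $u_i$-derivative of $u_i^{|I|-1}\big(\prod_{a\in I}a\big)\exp(-x^{\mathsf T}Kx/2)$ integrates to zero. Also, $(Kx)_{u_i}=K_{u_iu_i}u_i+\sum_{a\in A_i}K_{u_ia}\,a$. Hence

$$
(|I|-1)\,m_I=K_{u_iu_i}\Big\langle\prod_{a\in I}(u_ia)\Big\rangle
+\sum_{a\in I}K_{u_ia}\Big\langle a^2\prod_{b\in I\setminus\{a\}}(u_ib)\Big\rangle
+\sum_{a\in A_i\setminus I}K_{u_ia}\,m_{I\cup\{a\}} .
$$

By (A5), each bracket on the right is a constant multiple of a derivative of $f$ of order $|I|\le\nu$. The last sum is empty when $I=A_i$.

By downward induction on $|I|$, each $m_I$ is therefore obtained from $f$ by an operator local at $i$, with coefficients of degree at most $|A_i|-|I|+1$. Take $I=\{z_i,e_i\}$ and substitute in (A4). ∎

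### A2.3 An approximate solution of the adjoint equation

The formal adjoint $\mathcal D_i^*$ is also local at $i$. Define

$$
\mathcal A_i(F)=e^{-F}\mathcal D_i^*e^F,\qquad\mathcal A(F)=\sum_i\mathcal A_i(F).
$$

**Lemma A3.** *For each integer $N\ge2$ there is a polynomial $F(t,\xi)$ such that, for $0\le t\le cN^{-\nu}$ and $\xi\in\mathcal B$:*

*(a) $|\partial_\alpha(F+N|\xi|^2)|\le N/(16\nu+8)$ for all $\alpha\in\mathcal I$;*

*(b) $|\partial_\xi^\gamma F|\le CN^{|\gamma|}$ for all multi-indices with $1\le|\gamma|\le\nu$;*

*(c) $|\partial_tF+\mathcal A(F)|\le CnN^\nu2^{-N}$.*

*Proof.* First, we construct $F$. For any $H$, the expression $\mathcal A_i(H)$ is a sum of at most $C$ terms of the form

$$
a(\xi)\prod_{p=1}^s\partial^{\gamma_p}H,\qquad s\ge0,\quad\gamma_p\ne0,\quad\sum_p|\gamma_p|\le\nu.\tag{A6}
$$

Here $a$ is a polynomial of degree at most $\nu$ with bounded coefficients. Both $a$ and the multi-indices $\gamma_p$ involve only $\mathcal I_i$.

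Let $F_0=-N|\xi|^2$ and $F^{(j)}=\sum_{l\le j}t^lF_l(\xi)$. Define $-(j+1)F_{j+1}$ recursively as the coefficient of $t^j$ in $\mathcal A(F^{(j)})$, and put $F=F^{(N)}$. The coefficient of $t^j$ in $\mathcal A(F^{(l)})$ is the same for all $l\ge j$. Therefore

$$
\partial_tF+\mathcal A(F)\ \text{ equals the part of }\mathcal A(F)\text{ of degree at least }N\text{ in }t.\tag{A7}
$$

By induction, $\deg F_j\le2+2\nu j$. Indeed, the coefficient of $t^j$ in a term (A6) is a sum over $j_1+\dots+j_s=j$ of polynomials of degree at most $\nu+\sum_p(1+2\nu j_p)\le2\nu(j+1)$. Thus each $F^{(j)}$ with $j\le N$ has degree at most $\Lambda=2+2\nu N$ in $\xi$.

Second, we bound $\mathcal A$ in a way that does not depend on $n$. Fix $\delta>0$. For a polynomial $H=\sum h_{j,\gamma}t^j\xi^\gamma$, let

$$
\|H\|_*=\sum|h_{j,\gamma}|\,\delta^j,\qquad [H]=\max_\alpha\|\partial_\alpha H\|_* .
$$

The norm $\|\cdot\|_*$ is submultiplicative, and it bounds $|H|$ on $[0,\delta]\times\mathcal B$. If $H$ has degree at most $\Lambda$ in $\xi$, then differentiating each monomial gives

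$$
\sum_{\alpha\in\mathcal I}\|\partial_\alpha H\|_*\le\Lambda\|H\|_* .\tag{A8}
$$

Suppose in addition that $[H]\le\Lambda$. We claim that, with $C$ free of $\delta$,

$$
\|\partial^\gamma H\|_*\le\Lambda^{|\gamma|}\ \ (\gamma\ne0),\qquad\|\mathcal A_i(H)\|_*\le C\Lambda^\nu,\qquad[\mathcal A(H)]\le C\Lambda^{\nu+1}.\tag{A9}
$$

The first bound follows from (A8), and the second then follows from (A6).

For the third, apply $\partial_\alpha$ to each term (A6). A derivative falling on $a(\xi)$ is nonzero for at most $\nu$ values of $i$, and these contribute at most $C\Lambda^\nu$ in total. For a derivative falling on another factor, (A8) gives

$$
\|\partial_\alpha\partial^{\gamma_p}H\|_*\le\Lambda^{|\gamma_p|-1}\sum_{\alpha'\in\mathcal I_i}\|\partial_{\alpha'}\partial_\alpha H\|_* .
$$

The total contribution of such terms is at most

$$
C\Lambda^{\nu-1}\sum_i\sum_{\alpha'\in\mathcal I_i}\|\partial_{\alpha'}\partial_\alpha H\|_*
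\le C\nu\Lambda^{\nu}\|\partial_\alpha H\|_*\le C\Lambda^{\nu+1}.
$$

Here we used (A8) and the fact that each $\alpha'$ lies in at most $\nu$ of the sets $\mathcal I_i$. This proves (A9).

Third, we take $\delta=c_1N^{-\nu}$ with $c_1$ small, and show by induction that

$$
[F^{(j)}-F_0]\le N/(16\nu+8),\qquad 0\le j\le N.\tag{A10}
$$

The case $j=0$ is trivial. Since $[F_0]=2N$, the bound for $j$ gives $[F^{(j)}]\le3N\le\Lambda$, so (A9) applies to $F^{(j)}$. The polynomial $F^{(j+1)}-F_0$ is obtained from $-\mathcal A(F^{(j)})$ by deleting the powers of $t$ above $j$ and integrating in $t$. Consequently,

$$
[F^{(j+1)}-F_0]\le\delta\,[\mathcal A(F^{(j)})]\le C\delta\Lambda^{\nu+1}\le Cc_1N .
$$

A sufficiently small $c_1$ closes the induction.

Now (A10) gives (a), and (A9) gives (b). For $0\le t\le\delta/2$, (A7) bounds the left side of (c) by $2^{-N}\sum_i\|\mathcal A_i(F)\|_*\le Cn\Lambda^\nu2^{-N}$. ∎

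### A2.4 Proof of Theorem 1

Take $F$ from Lemma A3, and reduce the constant there so that $cN^{-\nu}\le\eta$. Fix a smooth function $\chi_0:\mathbb R\to[0,1]$ that equals one on $[-1/2,1/2]$ and has support in $(-1,1)$. For $0\le t\le cN^{-\nu}$, put

$$
\chi(\xi)=\prod_{\alpha\in\mathcal I}\chi_0(\xi_\alpha),\qquad w_t=\chi\, e^{F(t,\cdot)},\qquad M_t=\int\mathcal Z\,w_t\,d\xi .
$$

Let $\Pi_t$ be the prior under which $\beta=\beta_0+t$ and $\xi$ has density $\mathcal Zw_t/M_t$. By §A2.1 it is supported on $\mathcal P_\eta$. The marginal density of $(Y,Z)$ is $\mu_t/M_t$, where $\mu_t=\int f_{\beta_0+t,\xi}\,w_t\,d\xi$.

First, we differentiate $\mu_t$. Lemma A2 and integration by parts in $\xi$ give

$$
\partial_t\mu_t=\int f_{\beta_0+t,\xi}\Big[w_t\{\partial_tF+\mathcal A(F)\}+\sum_iE_i\Big]d\xi,\qquad 
E_i=\mathcal D_i^*(\chi e^F)-\chi\,\mathcal D_i^*e^F.\tag{A11}
$$

Second, we bound the cutoff errors $E_i$. Every term in the Leibniz expansion of $E_i$ contains a derivative of some $\chi_0(\xi_\alpha)$ with $\alpha\in\mathcal I_i$. By Lemma A3(b), on $\mathcal B$ we have

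$$
|E_i|\le CN^\nu e^F\;\mathbf 1\Big\{\max_{\alpha\in\mathcal I_i}|\xi_\alpha|\ge\tfrac12\Big\}\prod_{\alpha\notin\mathcal I_i}\chi_0(\xi_\alpha).
$$

Fix the coordinates outside $\mathcal I_i$. Write $h=\mathcal Ze^F$, and let $h_0$ be its value when the coordinates in $\mathcal I_i$ are zero. By (A3) and Lemma A3(a), each partial derivative of $\log h+N|\xi|^2$ is at most $N/(16\nu+8)+C$ in absolute value.

Since $|\mathcal I_i|\le2\nu+1$, wherever the indicator equals one we have

$$
h\le Ch_0e^{-N/4+N/8}=Ch_0e^{-N/8}.
$$

On the cube $\max_{\alpha\in\mathcal I_i}|\xi_\alpha|\le1/N$, we have $h\ge ch_0$, and the cutoffs indexed by $\mathcal I_i$ equal one. This cube has volume at least $N^{-(2\nu+1)}$. Integrating over the coordinates in $\mathcal I_i$, and then over the others, yields

$$
\int\mathcal Z\,|E_i|\,d\xi\le CN^{3\nu+1}e^{-N/8}M_t .
$$

Third, we bound the total variation distance. The integral of $f_{\beta,\xi}$ over $(y,z)$ is $\mathcal Z(\xi)$. Hence (A11), Lemma A3(c) and the last display give

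$$
\|\partial_t\mu_t\|_{L^1}\le\kappa M_t,\qquad\kappa=CnN^{3\nu+1}e^{-N/8}.
$$

Because $M_t=\int\mu_t$, we also have $|\partial_tM_t|\le\kappa M_t$. It follows that $\|\partial_t(\mu_t/M_t)\|_{L^1}\le2\kappa$. The marginal laws under $\Pi_0$ and $\Pi_t$ are therefore within $t\kappa\le\kappa$ in total variation.

Choose $N=\lceil C_1\log n\rceil$, with $C_1=C_1(L,\Delta,\eta)$ large enough that $\kappa\le1/n$. Then $t=c(\log n)^{-\nu}$ is admissible for a suitable $c$. This proves (i) and (ii), and (A2) gives the bound on the minimax error. ∎

## A3 Technical details for §3.2

### A3.1 The lower bound in Theorem 2

Compare $\theta_0$ with the parameter obtained by adding $t=\eta(nT)^{-1/2}$ to $\beta_0$. The Kullback–Leibler divergence is

$$
\tfrac12Tt^2\,\mathbb E\{Z^{\mathsf T}(Q_0^{-1}+\Psi_0)^{-1}Z\}\le\tfrac12Tt^2nL^2\le\tfrac18 ,
$$

so (A2) applies. ∎

### A3.2 The upper bound in Theorem 2

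Write $S=\operatorname{var}(Z)$, with nominal value $S_0$, and let $X=R_0^{-1}S_0^{-1}Z$. The vector $X$ is observable. For each $i$, let $V=V(i)$ be its set of neighbors and choose $l=l(i)$ at distance two from $i$. Define two vectors of common length $|V|+2\le\Delta+2$:

$$
a_i(b)=\big(Z_i,\ Y_i-bZ_i,\ (Y_j-bZ_j)_{j\in V}\big),\qquad x_i=\big(X_i,\ X_l,\ (X_j)_{j\in V}\big).
$$

Let $g_i(b)=\det\operatorname{cov}_\theta\{a_i(b),x_i\}$.

First, $g_i(\beta)=0$ for every $\theta\in\mathcal P_\eta$. Indeed, $\mathbb E(Y-\beta Z\mid Z)=Q^{-1}RZ$, so $Q(Y-\beta Z)-RZ$ is uncorrelated with $X$. Its $i$th coordinate is a nontrivial linear combination of the entries of $a_i(\beta)$.

Second, we bound the slope of $g_i$. In this paragraph let $\theta=\theta_0$, and write $\Gamma=Q^{-1}$ and $t=\beta-b$. Then $\operatorname{cov}(Z,X)=R^{-1}$ and $\operatorname{cov}(Y-bZ,X)=\Gamma+tR^{-1}$. Expanding along the first row and taking a Schur complement gives

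$$
g_i=r_i^{-1}\det(\Gamma_{VV}+tR_{VV}^{-1})\,\big\{\Gamma_{il}-\Gamma_{iV}(\Gamma_{VV}+tR_{VV}^{-1})^{-1}\Gamma_{Vl}\big\}.
$$

The last factor vanishes at $t=0$ by the first step. With $O$ the complement of $V$, it follows that

$$
-g_i'(\beta_0)=r_i^{-1}\det(\Gamma_{VV})\sum_{j\in V}\frac{H_{ij}H_{lj}}{r_j},\qquad H=\Gamma_{OV}\Gamma_{VV}^{-1}=-Q_{OO}^{-1}Q_{OV}.
$$

The series $Q_{OO}^{-1}=L^{-1}\sum_{s\ge0}(I-Q_{OO}/L)^s$ shows that $Q_{OO}^{-1}$ is entrywise nonnegative, with diagonal entries at least $1/L$. Thus $H$ is entrywise nonnegative, and $H_{ij},H_{lj}\ge L^{-2}$ for a common neighbor $j$ of $i$ and $l$. Since $\det\Gamma_{VV}\ge L^{-\Delta}$, we obtain $-g_i'(\beta_0)\ge L^{-\Delta-6}$.

For general $\theta\in\mathcal P_\eta$,

$$
\operatorname{cov}(Z,X)=SS_0^{-1}R_0^{-1},\qquad\operatorname{cov}(Y-bZ,X)=\{Q^{-1}R+(\beta-b)I\}SS_0^{-1}R_0^{-1}.
$$

For $b\in\mathcal J=[\beta_0-\eta,\beta_0+\eta]$, these matrices and their $b$-derivatives differ from their values at $(\theta_0,\beta_0)$ by at most $C(L)\eta$ in operator norm. The determinants have order at most $\Delta+2$. So for $\eta\le\eta_0(L,\Delta)$ we have $-g_i'(b)\ge L^{-\Delta-6}/2$ on $\mathcal J$. The average $g=n^{-1}\sum_ig_i$ therefore satisfies

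$$
|g(b)|\ge c|b-\beta|,\qquad b\in\mathcal J.\tag{A12}
$$

Third, we estimate $g$. Given $\Delta+2$ replicates, form the matrix whose $p$th row is the $p$th row of $a_i(b)x_i^{\mathsf T}$ computed from replicate $p$. Its rows are independent, so its determinant $\hat g_i(b)$ has mean $g_i(b)$.

The average $n^{-1}\sum_i\hat g_i(b)$ is a polynomial in $b-\beta_0$ of degree at most $\Delta+1$. Let $\mathcal X$ be the centered Gaussian vector that stacks the replicates of $(Y-\beta_0Z,Z,X)$. Then $\|\operatorname{var}(\mathcal X)\|\le C$.

Each coefficient of this polynomial is an average of $n$ polynomials in $\mathcal X$, each with bounded degree, bounded coefficients and a bounded number of variables. Each coordinate of $\mathcal X$ occurs in at most $1+\Delta+\Delta^2$ of them. The Gaussian Poincaré inequality,

$$
\operatorname{var}\phi(\mathcal X)\le\|\operatorname{var}(\mathcal X)\|\;\mathbb E|\nabla\phi(\mathcal X)|^2,
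$$

therefore bounds the variance of each coefficient by $C/n$.

Average further over $\lfloor T/(\Delta+2)\rfloor$ disjoint groups of replicates, and call the result $\hat g$. Then $\mathbb E\sup_{\mathcal J}|\hat g-g|\le C(nT)^{-1/2}$. Let $\hat\beta$ be the smallest minimizer of $|\hat g|$ on $\mathcal J$. Since $g(\beta)=0$, (A12) gives

$$
c|\hat\beta-\beta|\le|g(\hat\beta)|\le2\sup_{\mathcal J}|\hat g-g| .
$$

Taking expectations completes the proof. ∎

## A4 Technical details for §4

For symbols $q,\tilde q$ of range $k$ and a number $t>0$, define a symbol $\mathcal E$ of range $2k$ by

$$
\mathcal E=q-\tilde q-tq\tilde q,\qquad\text{equivalently}\qquad(1+tq)(1-t\tilde q)=1+t\mathcal E.\tag{A13}
$$

Both halves of Theorem 3 reduce to determining how small $\mathcal E$ can be.

### A4.1 The lower bounds in Theorem 3

Let $x(\omega)=d^{-1}\sum_j\cos\omega_j$ and $q^0=2-x$, so that $1\le q^0\le3$. Since $L\ge8d$, the parameter $(\beta,q,r,p,\sigma^2)=(0,q^0,1,3,1)$ satisfies the bounds defining $\mathcal S_k$ strictly.

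Suppose that $q$ and $\tilde q$ have range $k$ and are within $25t$ of $q^0$ in supremum norm. For $t\le c$, both

$$
\theta=(0,q,1,3,1)\qquad\text{and}\qquad\tilde\theta=(-t,\tilde q,1,3+t,1-t)
$$

then belong to $\mathcal S_k$. By Lemma A1, $\theta$ gives the same distribution as the parameter $\theta'$ obtained from $\tilde\theta$ by replacing $\tilde q$ with

$$
\frac q{1+tq}=\tilde q+\frac{\mathcal E}{1+tq}.
$$

The parameters $\theta'$ and $\tilde\theta$ share $\beta$ and $\sigma^2$. So the Kullback–Leibler divergence between their laws of $(Y,Z)$ is at most that between their laws of $(U,Z)$. For centered Gaussian laws with precision eigenvalues in $[1/L,L]$, the divergence is at most $C$ times the squared Frobenius distance between the precision matrices. Here this is at most $Cn\sup|\mathcal E|^2$.

Thus, if $n^{1/2}\sup|\mathcal E|$ is below a small constant, (A2) gives the lower bound $t/4$.

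*Nonnegative weights.* Take $q=q^0$ and $a=t/(1+2t)$, and define $\tilde q$ by

$$
1-t\tilde q=\frac1{1+2t}\sum_{j=0}^k(ax)^j .
$$

The powers of $x$ have nonnegative Fourier coefficients, so $\tilde q_h\le0$ for $h\ne0$. Since $1+tq=(1+2t)(1-ax)$, we have $t\mathcal E=-(ax)^{k+1}$, and hence $|\mathcal E|\le t^k$. Also, $\tilde q=(q-\mathcal E)/(1+tq)$ is within $10t$ of $q^0$. Taking $t=cn^{-1/(2k)}$ with $c<1$ small gives $|\mathcal E|\le cn^{-1/2}$. This proves the lower bound in (i).

*Signed weights.* The Butterworth polynomial is

$$
B(s)=\prod_{j=1}^k(1+\zeta_js),\qquad\zeta_j=\exp\{\mathrm i\pi(2j-k-1)/(2k)\}.
$$

Its coefficients are real. The numbers $\zeta_j^2$ are the $k$ distinct $k$th roots of $(-1)^{k+1}$, and the $\zeta_j$ form a geometric progression. Hence

$$
B(s)B(-s)=1+(-1)^ks^{2k},\qquad b:=B'(0)=\frac1{\sin\{\pi/(2k)\}}\ge\frac{2k}\pi .
$$

Put $s=tq^0/b$, so that $|s|\le5t/k$. Define symbols of range $k$ by

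$$
1+tq=B(s),\qquad1-t\tilde q=B(-s).
$$

For $t\le1/5$,

$$
|B(\pm s)-1\mp bs|\le(1+|s|)^k-1-k|s|\le25t^2,
$$

so $q$ and $\tilde q$ are within $25t$ of $q^0$. Moreover, $|\mathcal E|=|s|^{2k}/t\le5(5t/k)^{2k-1}$. Taking $t=c\min\{1,kn^{-1/(4k-2)}\}$ with $c\le1/5$ small gives $|\mathcal E|\le25cn^{-1/2}$. This proves the lower bound in (ii). ∎

### A4.2 The upper bounds in Theorem 3

Let $\gamma(\theta)$ be the vector of autocovariances and cross-covariances of $(Y,Z)$ at those lags on the torus that have a representative $h$ with $|h|_1\le4k$.

**Lemma A4.** *For $\theta,\tilde\theta\in\mathcal S_k$, let $\varepsilon=|\gamma(\theta)-\gamma(\tilde\theta)|$. Then*

$$
|\beta-\tilde\beta|\le Ck\,\varepsilon^{1/(2k-1)}.
$$

*If both parameters lie in $\mathcal S_k^+$, then $|\beta-\tilde\beta|\le C\varepsilon^{1/k}$.*

*Proof.* We may assume $\beta>\tilde\beta$. Put $t=(\beta-\tilde\beta)/r$, so that $0<t\le2L^2$, and define $\mathcal E$ by (A13). Let $\|\cdot\|_2$ be the $L^2$ norm for the uniform distribution on the $n$ Fourier frequencies.

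First, we show that $\|\mathcal E\|_2\le C\varepsilon$. The spectral densities are

$$
f_{ZZ}=\frac q{qp-r^2},\qquad f_{YZ}=\frac{\beta q+r}{qp-r^2},\qquad f_{YY}=\frac{\beta^2q+2\beta r+p}{qp-r^2}+\sigma^2 .
$$

For each of them, $f-\tilde f=a/w$, where $a$ is a symbol of range $4k$ and $L^{-4}\le w\le L^4$. By Parseval's identity,

$$
L^{-4}\|a\|_2^2\le n^{-1}\sum_\omega(f-\tilde f)(\omega)\,a(\omega)\le\varepsilon\|a\|_2 .
$$

Thus $\|f-\tilde f\|_2\le L^8\varepsilon$.

Write $g=1/q$. We have $f_{YZ}/f_{ZZ}=\beta+rg$ and $f_{YY}-f_{YZ}^2/f_{ZZ}=\sigma^2+g$. The spectral densities are bounded and $f_{ZZ}\ge1/L$, so

$$
\|(\beta+rg)-(\tilde\beta+\tilde r\tilde g)\|_2+\|(\sigma^2+g)-(\tilde\sigma^2+\tilde g)\|_2\le C\varepsilon.\tag{A14}
$$

Let $\bar g$ be the mean of $g$ over the Fourier frequencies. Centering both terms of (A14) gives $|r-\tilde r|\,\|g-\bar g\|_2\le C\varepsilon$. On the other hand,

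$$
L^2\|g-\bar g\|_2\ge\|q-1/\bar g\|_2\ge|q_{\mathbf e}|\ge1/L .
$$

Hence $|r-\tilde r|\le C\varepsilon$, and (A14) gives $\|\tilde g-g-t\|_2\le C\varepsilon$. Since $\mathcal E=q\tilde q(\tilde g-g-t)$, we obtain $\|\mathcal E\|_2\le C\varepsilon$.

Second, we treat nonnegative weights. By (A13),

$$
\frac1{1+tq}=1-t\tilde q-\frac{t\mathcal E}{1+tq}.
$$

At the lag $h=(k+1)\mathbf e$, the discrete Fourier coefficient of $1-t\tilde q$ vanishes because $m>4k$. Hence $\{(I+tQ)^{-1}\}_{0,h}\le Ct\varepsilon$.

The matrix $A=LI-Q$ is entrywise nonnegative and has norm at most $L$. Keeping only the straight path from $0$ to $h$ in the Neumann series gives

$$
\{(I+tQ)^{-1}\}_{0,h}=\sum_{j\ge0}\frac{t^j(A^j)_{0,h}}{(1+tL)^{j+1}}\ge\frac{(t/L)^{k+1}}{(1+tL)^{k+2}}.
$$

Since $t\le2L^2$, the two bounds imply $t^k\le C^k\varepsilon$, as required.

Third, we treat signed weights. View $q$ as a Laurent polynomial in $z=e^{\mathrm i\omega_1}$. Its coefficient of $z$ has mean $q_{\mathbf e}$ over $(\omega_2,\dots,\omega_d)$. Fix these variables so that this coefficient has modulus at least $1/L$. The oscillation of $q$ on the circle $|z|=1$ is then at least $1/L$, and that of $\log(1+tq)$ is at least $ct$.

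By the Fejér–Riesz theorem, a Laurent polynomial of degree at most $k$ that is positive on the circle can be factored as

$$
1+tq(z)=a_*\prod_{j=1}^k(1-\alpha_jz)(1-\bar\alpha_j/z),\qquad a_*>0,\quad|\alpha_j|<1 .
$$

Let $\varrho=\max_j|\alpha_j|$. If $\varrho\le1/2$, the oscillation of $\log(1+tq)$ is at most $2k\log\{(1+\varrho)/(1-\varrho)\}\le8k\varrho$. Because $t\le2L^2$, we conclude that $\varrho\ge ct/k$ whether or not $\varrho\le1/2$.

Now evaluate (A13) at a zero $z_0$ of $1+tq$ with $|z_0|=1/\varrho$. Since $m>4k$, the lags of $\mathcal E$ are distinct on the torus. Parseval's identity and the Cauchy–Schwarz inequality then give

$$
1=t\,|\mathcal E(z_0)|\le t\varrho^{-2k}\sum_h|\mathcal E_h|\le t\Big(\frac k{ct}\Big)^{2k}(4k+1)^{d/2}\,\|\mathcal E\|_2 .
$$

Thus $t^{2k-1}\le C^kk^{2k}\varepsilon$, which yields $t\le Ck\,\varepsilon^{1/(2k-1)}$. ∎

To finish the proof of Theorem 3, let $\hat\gamma$ collect the empirical lag covariances, such as $n^{-1}\sum_sY_{s+h}Z_s$. Each is an unbiased quadratic form, with Frobenius norm at most $n^{-1/2}$, in a Gaussian vector whose covariance has bounded operator norm. Each therefore has variance at most $C/n$, and

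$$
\mathbb E|\hat\gamma-\gamma(\theta)|^2\le Ck^d/n .
$$

Let $\hat\theta$ be a measurable minimizer of $|\hat\gamma-\gamma(\cdot)|$ over the compact set $\mathcal S_k^+$ or $\mathcal S_k$, as appropriate. Then $\mathbb E|\gamma(\hat\theta)-\gamma(\theta)|\le Ck^{d/2}n^{-1/2}$.

Apply Lemma A4 and Jensen's inequality. Since $(Ck^{d/2})^{1/k}$ is bounded in $k$, the error is at most $Cn^{-1/(2k)}$ over $\mathcal S_k^+$ and at most $Ckn^{-1/(4k-2)}$ over $\mathcal S_k$. It is also at most $2L$. ∎

### A4.3 A remark on the form of the two parameters in Theorem 3(i)

Both parameters constructed for nonnegative weights have $P=pI_n$, $R=I_n$ and $Q=q_0I_n-W$. Here $q_0$ is the constant coefficient of the relevant symbol, and $W$ is nonnegative with zero diagonal. The row sums of $W$ equal a constant $w>0$, and $w<q_0$ because $q(0)>0$. These parameters therefore satisfy (2) with

$$
D=wI_n,\quad\tau_U=q_0/w,\quad\varphi_U=w/q_0,\quad\tau_Z=p/w,\quad\varphi_Z=0,\quad\rho=(q_0p)^{-1/2}.
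$$

The graph of $W$ is connected and not complete. Hence $I,W,W^2$ are linearly independent, and $W$ has at least three distinct eigenvalues. Together with $\varphi_U\ne0$, this verifies the hypotheses of Theorem 1 of Tang et al. (2026).
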